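\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,times,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\enc}{enc}

\begin{document}

\title{The Sample Complexity of Dictionary Learning at Every $l_1$ Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
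A dictionary of $p$ elements represents a signal in $\R^n$ by a linear combination whose coefficients have $l_1$ norm at most $\lambda$. Vainsencher, Mannor and Bruckstein showed that its average error on $m$ samples predicts its expected error to within $O(\sqrt{np\log(m\lambda)/m})$. This bound and its later refinements diverge as $\lambda$ grows. Does weaker regularization really call for more samples?

We show that $\lambda$ can be eliminated. The error functions of all dictionaries, at all radii together, have an $\e$ cover of cardinality $(C\sqrt{\log(e+p/n)}/\e)^{np}$ in the supremum norm. This yields a generalization bound of order $\sqrt{np\log\log(3+p/n)/m}$ that holds simultaneously for every $\lambda$. The order is $\sqrt{np/m}$, with no logarithm, if $p=O(n)$. The same holds for every $p$ unless $\lambda$ is so large that one fixed dictionary represents all signals exactly. Hence $O(np/\e^2)$ samples suffice to learn an $\e$ optimal dictionary, for all $n$, $p$ and $\lambda$. We also give fast rates, bounds for Lasso coding that do not depend on the penalty, and lower bounds that match up to constants in the ranges we specify.
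\end{abstract}

\section{Introduction}

Let $B$ be the Euclidean unit ball of $\R^n$, and let $D\in\R^{n\times p}$ be a dictionary whose columns $d_i$ have length at most 1. Under $l_1$ constrained coding, a signal $x\in B$ incurs the error
\[
h_{R_\lambda,D}(x)=\min_{a\in R_\lambda}\norm{Da-x},\qquad R_\lambda=\{a\in\R^p:\norm a_1\le\lambda\}.
\]
A learning algorithm receives $m$ independent samples from an unknown distribution $\nu$ on $B$ and looks for a dictionary with small expected error. We write $E$ for expectation under $\nu$ and $E_m$ for the average over the samples.

Practical algorithms need not return an empirical minimizer, so the useful guarantees are inequalities
\[
Eh_{R_\lambda,D}\le(1+\eta)E_mh_{R_\lambda,D}+\e
\]
that hold for all dictionaries at once. The subject of this paper is the dependence of $\e$ on $\lambda$.

There is a natural reason to expect such a dependence. Moving the columns of $D$ by $1/\lambda$ can change an error by a constant, so every entry of $D$ appears to carry about $\log\lambda$ relevant bits. However, a dictionary cannot be this sensitive in all of its $np$ degrees of freedom at once. We show that, in a description adapted to the dictionary, a number of bits per entry that does not depend on $\lambda$ determines its error function to any fixed accuracy.

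\subsection{Background and related work}

\citet{MP} proved generalization bounds for coding schemes in Hilbert spaces. For the squared error in our setting, their bounds have order $\sqrt{p\min(p,n)/m}\,(\lambda+\sqrt{\log(m\lambda)})$. \citet{VMB} made the dependence on $\lambda$ logarithmic by covering the class of error functions; their result is restated as Theorem~\ref{thm:old} below. \citet{GJBKS} extended this approach to many penalties, dictionary structures and distributions, and \citet{LTX} combined it with Bernstein and Bennett inequalities. The last three papers all cover the dictionaries in a fixed norm and then use a Lipschitz estimate, whose constant grows with $\lambda$. Standard chaining removes the $\log m$ from their bounds, leaving $\sqrt{np\log(2\lambda)/m}$ as the benchmark for $\lambda\ge1$. Like those papers, we are concerned with finite dimension. Dimension free bounds are preferable when $n$ is very large compared with the other parameters.

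The closest scale free result we know is that of \citet{Kup}: polytopes with $p$ vertices in $\R^n$ have VC dimension $O(n^2p\log p)$. This controls exact representability at every $\lambda$, but has an additional factor $n\log p$.

Several earlier ideas enter our proofs. \citet{Rot} showed that lifted descriptions of polytopes with arbitrary real coefficients can be rounded after a maximum volume normalization. We measure distance between linear maps by the gap between their graphs, as in \citet{Kato}; covers of the Euclidean Grassmannian are due to \citet{Sza}. \citet{AK} used volume and Gaussian measure arguments to compress Gram matrices to additive accuracy, and our parameter $\Lambda$ resembles a quantity in their bounds. We also use optimal designs \citep{KW}, Maurey's empirical method \citep{Pis}, volumetric spanners \citep{HKM,BMV} and the dual Sudakov inequality \citep{PT}. The new ingredients are the reduction of dictionary learning to the gap, and a quantization of matrices to relative accuracy (Proposition~\ref{prop:quant}).

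\section{Results}\label{sec:res}

Throughout, $C$ denotes a universal constant that may change between occurrences, and $\norm\cdot$ is the Euclidean norm or the associated operator norm. It is convenient to absorb the radius into the dictionary. For $V\in\R^{n\times p}$ put $h_V=h_{R_1,V}$, so that $h_{R_\lambda,D}=h_{\lambda D}$. For $0<\lambda\le\infty$ define
\[
\V_\lambda=\{V\in\R^{n\times p}:\norm{v_i}\le\lambda\text{ for all }i\},\qquad
\G_\lambda=\{h_V:B\to[0,1]\ :\ V\in\V_\lambda\}.
\]
Thus $\G_\infty$ contains the error function of every dictionary, normalized or not, at every finite radius. Covers of function classes are taken in the supremum norm. We first recall the result to be improved.

\begin{theorem}[\citealt{VMB}]\label{thm:old}
Let $\lambda\ge1$ and $0<\e\le1$, and restrict the signals to the unit sphere. Then $\G_\lambda$ has an $\e$ cover of cardinality at most $(4\lambda/\e)^{np}$. With probability at least $1-e^{-\tau}$, every $D$ with unit length columns satisfies
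\[
Eh_{R_\lambda,D}\le E_mh_{R_\lambda,D}+\sqrt{\frac{np\ln(4\sqrt m\lambda)}{2m}}+\sqrt{\frac{\tau}{2m}}+\sqrt{\frac4m}.
\]
\end{theorem}

\textbf{Covering numbers that stay bounded in $\lambda$.}
Our main result replaces $\lambda$ by the \emph{effective radius}
\begin{equation}\label{eq:Lambda}
\Lambda=\sqrt{1+\frac{L\rho^2}{n}},\qquad\text{where}\quad
\rho=\min\{\lambda,\sqrt n\},\quad L=\min\{n,\ln(e+p/n)\}.
\end{equation}

\begin{theorem}\label{thm:cover}
For all $n,p\ge1$, $0<\lambda\le\infty$ and $0<\e\le1$, the class $\G_\lambda$ has an $\e$ cover by at most $(C\Lambda/\e)^{np}$ of its members.
\end{theorem}

Since $\Lambda^2\le1+\lambda^2$, this contains the covering bound of Theorem~\ref{thm:old} up to the value of the constant, which we have not tried to make small. Since also $\Lambda^2\le1+\ln(e+p/n)$, it remains finite at $\lambda=\infty$. The proof is in Section~\ref{sec:cover}.

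\textbf{Generalization bounds.}
Theorem~\ref{thm:cover} gives the following bounds, for $\eta=0$ and for $\eta>0$.

\begin{theorem}\label{thm:slow}
Let $0<\lambda\le\infty$, $\tau>0$, and let $\nu$ be a distribution on $B$. With probability at least $1-e^{-\tau}$, every $h\in\G_\lambda$ satisfies
\[
|Eh-E_mh|\le C\sqrt{\frac{np\ln(2\Lambda)}{m}}+\sqrt{\frac{\tau}{2m}}.
\]
In particular, with probability at least $1-e^{-\tau}$, simultaneously for all $D\in\R^{n\times p}$ and all $\lambda>0$,
\[
|Eh_{R_\lambda,D}-E_mh_{R_\lambda,D}|\le C\sqrt{\frac{np\ln\ln(3+p/n)}{m}}+\sqrt{\frac{\tau}{2m}}.
\]
\end{theorem}

The second statement allows $\lambda$ to be tuned on the training sample. For dictionaries of bounded redundancy $p/n$ its order is $\sqrt{np/m}$.

\begin{theorem}\label{thm:fast}
In the setting of Theorem~\ref{thm:slow}, with probability at least $1-e^{-\tau}$, for all $h\in\G_\lambda$ and $0<\eta\le1$,
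\[
Eh\le(1+\eta)E_mh+\frac{C}{\eta m}\left(np\ln\Big(2\Lambda\Big(1+\frac m{np}\Big)\Big)+\tau\right).
\]
\end{theorem}

\textbf{Learning without logarithmic factors.}
The effective radius is large only when there is nothing to learn.

\begin{proposition}\label{prop:universal}
If $\lambda<\infty$ and $\Lambda>5$, there is a dictionary $D$ with $p$ unit length columns such that $h_{R_\lambda,D}=0$ on all of $B$.
\end{proposition}

In that case we may output this dictionary. Otherwise $\Lambda\le5$, and we apply Theorem~\ref{thm:slow} to an empirical minimizer and to an optimal dictionary. This proves the following.

\begin{corollary}
For all $n$, $p$ and $0<\lambda<\infty$ there is a learning rule whose output $\hat D$ satisfies, for every $\nu$ and with probability at least $1-e^{-\tau}$,
\[
Eh_{R_\lambda,\hat D}\le\min_DEh_{R_\lambda,D}+C\sqrt{\frac{np+\tau}{m}}.
\]
Here $\hat D$ and $D$ range over dictionaries with $p$ unit length columns.
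\end{corollary}

\textbf{Lower bounds.}
The next two results are proved in Section~\ref{sec:sharp}, together with Proposition~\ref{prop:universal}.

\begin{proposition}\label{prop:pack}
If $\lambda\ge1$, $p\ge2$ and $n\ge12\lceil\log_2p\rceil$, every $\e$ cover of $\G_\lambda$ has at least $(180\e)^{-(n-1)p}$ members.
\end{proposition}

Under these conditions the logarithm of the covering number is therefore $\Theta(np\log(1/\e))$ whenever $\e\le1/(360\Lambda)$. For bounded redundancy, $\G_\infty$ has the same order of entropy as $\G_1$. The rate $\sqrt{np/m}$ is also attained.

\begin{theorem}\label{thm:lower}
For every integer $t\ge2$ there is $c_t>0$ with the following property. If $n^{1/t}\le\ln p\le c_tn$ and $\sqrt{n/\ln p}\le\lambda<\infty$, there is a distribution on the unit sphere such that, for every $m$,
\[
\E\sup_D\,\big(Eh_{R_\lambda,D}-E_mh_{R_\lambda,D}\big)\ge c_t\min\Big\{1,\sqrt{\frac{np}m}\Big\},
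\]
where $D$ ranges over dictionaries with $p$ unit length columns.
\end{theorem}

For these values of $p$, Theorem~\ref{thm:slow} is optimal up to a constant when $\lambda$ is at most a constant multiple of the threshold $\sqrt{n/\ln p}$. At every larger $\lambda$ it is optimal up to a factor of order $\sqrt{\ln\ln p}$. Theorem~\ref{thm:lower} concerns uniform convergence, and is not a lower bound on the excess error of arbitrary learning rules.

\textbf{Generalization bounds for penalized coding.}
Coefficients are often selected with a penalty instead of a constraint. For $r\in\{1,2\}$ let
\[
h^{(r)}_V(x)=\min_{a\in\R^p}\ \tfrac1r\norm{Va-x}^r+\norm a_1 .
\]
A dictionary $D$ with penalty $\gamma\norm a_1$ corresponds to $V=D/\gamma$, and $r=2$ is the Lasso. We prove the following in Section~\ref{sec:pen}.

\begin{proposition}\label{prop:pen}
For $r\in\{1,2\}$, Theorems~\ref{thm:cover}, \ref{thm:slow} and~\ref{thm:fast} hold with $\{h_V^{(r)}:V\in\V_\lambda\}$ in place of $\G_\lambda$. With $\lambda=\infty$ they apply to all $\gamma>0$ simultaneously.
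\end{proposition}

\section{Covering numbers of $\G_\lambda$}\label{sec:cover}

This section proves Theorem~\ref{thm:cover} and then derives the generalization bounds. We first show that $h_V$ depends stably on the graph of $V$, however large $V$ is. Next we write the graph as the kernel of a matrix with bounded columns. Finally we quantize this matrix, accurately only on the coefficient vectors that can represent a signal in $B$.

\begin{definition}[Gap]
Equip $X=\R^p\times\R^n$ with the norm $\norm{(a,u)}_X=\max\{\norm a_1,\norm u\}$. The graph of $V$ is the subspace $\Gamma_V=\{(a,Va):a\in\R^p\}$, and the gap from $V$ to $V'$ is
\[
\theta(V,V')=\max_{\xi\in\Gamma_V,\ \norm\xi_X\le1}\ \min_{\xi'\in\Gamma_{V'}}\norm{\xi-\xi'}_X\le1 .
\]
\end{definition}

The gap lets the coefficients move when the dictionary moves. This is why no factor $\lambda$ appears in the next lemma.

\begin{lemma}\label{lem:stable}
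For all $V,V'\in\R^{n\times p}$ and $x\in B$ we have $h_{V'}(x)\le h_V(x)+2\theta(V,V')$.
\end{lemma}

\begin{proof}
Let $a$ attain $h_V(x)$, and put $u=Va$ and $\theta=\theta(V,V')$. The point $u$ is the projection of $x$ on a closed convex set containing $0$, so $\norm u\le1$. Hence there is $a'$ with $\norm{a'-a}_1\le\theta$ and $\norm{V'a'-u}\le\theta$. The vector $a''=a'/(1+\theta)$ lies in $R_1$, and
$\norm{V'a''-u}\le(\norm{V'a'-u}+\theta\norm u)/(1+\theta)\le2\theta$.
\end{proof}

Theorem~\ref{thm:cover} therefore follows from the next statement, applied with $\e/2$, by taking one function from each cell.

\begin{theorem}\label{thm:gap}
For $0<\lambda\le\infty$ and $0<\e\le1$, the set $\V_\lambda$ can be partitioned into at most $(C\Lambda/\e)^{np}$ cells such that $\theta(V,V')\le\e$ whenever $V,V'$ lie in the same cell.
\end{theorem}

Comparing $\norm\cdot_X$ with the Euclidean norm and using the covers of \citet{Sza} would give this with $\sqrt p$ in place of $\Lambda$. To reach $\Lambda$ we need three standard facts. The first is the usual comparison of volumes.

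\begin{fact}\label{fact:vol}
A subset of a ball of radius $r$ in a $d$ dimensional normed space has a $\delta$ cover by at most $(1+2r/\delta)^d$ of its points. Hence it can be partitioned into at most $(1+4r/\delta)^d$ sets of diameter at most $\delta$.
\end{fact}

\begin{fact}[Chevet's inequality, see \citealt{Gor}]\label{fact:chevet}
Let $G\in\R^{n\times p}$ and $g\in\R^p$ have independent standard Gaussian entries. For every bounded $T\subset\R^p$,
\[
\E\sup_{y\in T}\norm{Gy}\le\sqrt n\,\sup_{y\in T}\norm y+\E\sup_{y\in T}\ip gy .
\]
\end{fact}

\begin{fact}[Dual Sudakov inequality, \citealt{PT}]\label{fact:sudakov}
Let $\norm\cdot_*$ be a norm on $\R^d$ with $\E\norm g_*\le\ell$ for a standard Gaussian vector $g$. The Euclidean ball of radius $r$ is covered by at most $2e^{d/2}$ balls of $\norm\cdot_*$ radius $4\ell r/\sqrt d$.
\end{fact}

These constants come from the proof in \citet{LT}. Rescale so that $r=\sqrt d$. The symmetric set $\{y:\norm y_*\le2\ell\}$ has Gaussian measure at least $1/2$, so its translate by any point of the ball has measure at least $e^{-d/2}/2$. Translates by points more than $4\ell$ apart in $\norm\cdot_*$ are disjoint.

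The next lemma is the normalization step. Its proof is the optimal design argument of \citet{KW}.

\begin{lemma}\label{lem:normal}
For every $V\in\V_\lambda$ there are a symmetric matrix $S\in\R^{n\times n}$ and a matrix $J\in\R^{p\times n}$ such that $0\prec S\preceq I$, the rank of $I-S$ is at most $p$, and
\[
W:=SV\in\V_\rho,\qquad WJ+S^2=I,\qquad \norm{Jz}_1\le\norm z\quad\text{for all }z\in\R^n.
\]
\end{lemma}

\begin{proof}
Choose a probability vector $c\in\R^p$ maximizing the determinant of $\Sigma=I+\sum_jc_jv_jv_j^\top$, and let $S=\Sigma^{-1/2}$. Then $0\prec S\preceq I$, and $I-S$ has the same rank as $\Sigma-I$, which is at most $p$. The derivative of $\ln\det\Sigma$ as $c$ moves toward the $i$th vertex of the simplex is not positive. Therefore
\[
\norm{w_i}^2=v_i^\top\Sigma^{-1}v_i\le\sum_jc_jv_j^\top\Sigma^{-1}v_j=\tr(I-\Sigma^{-1})\le n .
\]
Also $\norm{w_i}\le\norm{v_i}\le\lambda$, so $W\in\V_\rho$. Let $J=\diag(c)W^\top$. The identity $S\Sigma S=I$ reads $S^2+WJ=I$. By the Cauchy--Schwarz inequality,
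$\norm{Jz}_1^2\le\sum_jc_j\ip{w_j}z^2=z^\top(I-S^2)z\le\norm z^2$.
\end{proof}

We also need a regularized form of the exchange argument for volumetric spanners \citep{BMV}.

\begin{lemma}\label{lem:spanner}
Let $H\subset\R^p$ be finite and nonempty, and let $k>0$. There are $b_1,\dots,b_{2p}\in H$, not necessarily distinct, such that $P=I+k\sum_jb_jb_j^\top$ satisfies $k\,b^\top P^{-1}b\le1$ for every $b\in H$.
\end{lemma}

\begin{proof}
Choose the $b_j$ to maximize $\det P$. Since $\sum_jk\,b_j^\top P^{-1}b_j=\tr(I-P^{-1})\le p$, some index $j$ has $k\,b_j^\top P^{-1}b_j\le1/2$. The matrix $P_j=P-kb_jb_j^\top$ then satisfies $\det P_j\ge\frac12\det P$ and $P_j^{-1}\succeq P^{-1}$. For $b\in H$, maximality gives
\[
\det P\ge\det(P_j+kbb^\top)=(1+k\,b^\top P_j^{-1}b)\det P_j\ge\tfrac12(1+k\,b^\top P^{-1}b)\det P.\qedhere
\]
\end{proof}

We can now state the main step.

\begin{proposition}\label{prop:quant}
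The set $\V_\rho$ can be partitioned into at most $(C\Lambda)^{np}$ cells such that any $W,W'$ in the same cell satisfy
\begin{equation}\label{eq:relative}
\norm{(W-W')a}\le\tfrac18\max\{\norm a_1,\norm{Wa}\}\qquad\text{for all }a\in\R^p.
\end{equation}
\end{proposition}

Without the term $\norm{Wa}$, this would require at least $\rho^{np}$ cells. With it, accuracy is needed only on the set
\[
A_W=\{a:\norm a_1\le1,\ \norm{Wa}\le1\}.
\]
The difficulty is that $A_W$ depends on the matrix being described. We will spend $O(np)$ bits to name a larger set that serves equally well.

\begin{proof}
By homogeneity it suffices to obtain $\norm{(W-W')a}\le1/8$ for $a\in A_W$. If $L=n$, then $\Lambda\ge\rho$, and Fact~\ref{fact:vol} for the norm $\max_i\norm{w_i}$ gives at most $(1+32\rho)^{np}\le(33\Lambda)^{np}$ suitable cells. So assume that $L=\ln(e+p/n)<n$, and let $k=\lceil n/L\rceil$. Then $L\ge1$, $n\le kL\le2n$ and $1+\rho^2/k\le\Lambda^2$.

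\emph{Step 1: sparse approximation.}
Let $\Omega$ be the set of averages of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_p\}$, with repetition allowed. We have $|\Omega|\le\binom{2p+k}{k}\le(e(1+2p/k))^k$ and $1+2p/k\le2Le^L$, so
\begin{equation}\label{eq:omega}
\ln|\Omega|\le k\,(1+\ln(2L)+L)\le3kL\le6n .
\end{equation}
Given $a\in A_W$, let $b$ be the average of $k$ independent random vectors, each equal to $\mathrm{sign}(a_i)e_i$ with probability $|a_i|$ and to $0$ with the remaining probability. Then $\E b=a$, $\E\norm{b-a}^2\le1/k$, and $\E\norm{Wb}^2\le1+\rho^2/k\le\Lambda^2$. Some outcome therefore has $k\norm{b-a}^2+\norm{Wb}^2/\Lambda^2\le2$. This shows that $A_W\subset H_W+Z$, where
\[
H_W=\{b\in\Omega:\norm{Wb}^2\le2\Lambda^2\},\qquad
Z=\{z\in\R^p:\norm z_1\le2,\ \norm z\le\sqrt{2/k}\}.
\]

\emph{Step 2: a common superset.}
Apply Lemma~\ref{lem:spanner} to $H_W$, and assign to $W$ the resulting matrix $P\succeq I$. By \eqref{eq:omega}, at most $|\Omega|^{2p}\le e^{12np}$ matrices $P$ occur. Fix one of them and put $F=\{b\in\Omega:k\,b^\top P^{-1}b\le1\}$, a set that depends only on $P$. Every $W$ assigned to $P$ satisfies
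\begin{equation}\label{eq:superset}
A_W\subset F+Z,\qquad
\big\Vert WP^{1/2}\big\Vert_{\mathrm{Fr}}^2=\norm W_{\mathrm{Fr}}^2+k\sum_{j=1}^{2p}\norm{Wb_j}^2\le5pk\Lambda^2 .
\end{equation}
Here $\norm\cdot_{\mathrm{Fr}}$ is the Frobenius norm, and we used $\rho^2\le k\Lambda^2$.

\emph{Step 3: a Gaussian estimate.}
On $\R^{n\times p}$ define $\norm Y_*=\sup_{a\in F+Z}\Vert YP^{-1/2}a\Vert$. This is a norm, since $F+Z$ is bounded and contains a neighborhood of $0$. We bound $\E\norm G_*$ by Fact~\ref{fact:chevet} with $T=P^{-1/2}(F+Z)$.

Points of $T$ have length at most $(1+\sqrt2)/\sqrt k$, so the first term in Fact~\ref{fact:chevet} is at most $(1+\sqrt2)\sqrt L$. For the second term put $g'=P^{-1/2}g$. Each $\ip{g'}b$ with $b\in F$ is a centered Gaussian of variance at most $1/k$. By \eqref{eq:omega},
\[
\E\max_{b\in F}\ip{g'}b\le\sqrt{2\ln|\Omega|/k}\le\sqrt{6L}.
\]
For $z\in Z$ and $s>0$ we have
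\[
\ip{g'}z\le2s+\sqrt{2/k}\,\Big(\sum_i(|g_i'|-s)_+^2\Big)^{1/2}.
\]
The coordinates of $g'$ have variance at most 1. Writing $\varphi$ for the standard Gaussian density, we get $\E(|g_i'|-s)_+^2\le2\int_0^\infty u^2\varphi(u+s)\,du\le e^{-s^2/2}$. Taking $s=\sqrt{2L}$ and using $pe^{-L}\le n$ gives
\[
\E\sup_{z\in Z}\ip{g'}z\le2\sqrt{2L}+\sqrt{2n/k}\le3\sqrt{2L}.
\]
Altogether $\E\norm G_*\le(1+4\sqrt2+\sqrt6)\sqrt L\le10\sqrt L$.

\emph{Step 4: counting.}
By \eqref{eq:superset} and Fact~\ref{fact:sudakov} with $d=np$, the matrices $WP^{1/2}$ with $W$ assigned to $P$ lie in at most $2e^{np/2}$ balls of $\norm\cdot_*$ radius
\[
40\sqrt L\cdot\sqrt{\frac{5pk\Lambda^2}{np}}\le40\sqrt{10}\,\Lambda\le127\Lambda .
\]
By Fact~\ref{fact:vol}, each ball splits into at most $(4065\Lambda)^{np}$ sets of diameter at most $1/8$. If $WP^{1/2}$ and $W'P^{1/2}$ lie in the same set, then $\norm{(W-W')a}\le1/8$ on $F+Z$, which contains $A_W$. The total number of cells is at most $e^{12np}\cdot2e^{np/2}\cdot(4065\Lambda)^{np}\le(C\Lambda)^{np}$.
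\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For every $V\in\V_\lambda$ fix $S,J,W$ as in Lemma~\ref{lem:normal}. Define linear maps $M_V:X\to\R^n$ and $Q_V:\R^n\to X$ by
\[
M_V(a,u)=Wa-Su=S(Va-u),\qquad Q_Vz=(Jz,-Sz).
\]
The lemma gives
\begin{equation}\label{eq:inverse}
\ker M_V=\Gamma_V,\qquad M_VQ_V=I,\qquad\norm{Q_Vz}_X\le\norm z .
\end{equation}

We first construct a coarse partition. Write $I-S=UU^\top$ with $U\in\R^{n\times p}$ and $\norm U\le1$. By Fact~\ref{fact:vol}, the possible matrices $U$ split into at most $65^{np}$ sets of diameter at most $1/16$ in the operator norm. Intersecting this partition with that of Proposition~\ref{prop:quant} divides $\V_\lambda$ into at most $(C\Lambda)^{np}$ cells, within which \eqref{eq:relative} holds and $\norm{S-S'}\le1/8$.

Fix a cell and a member $V_0$ of it, and mark the objects associated with $V_0$ by the subscript $0$. Let $V$ be in the same cell. Inequality \eqref{eq:relative} applies to $W,W_0$ in either order, so for $\xi=(a,u)$,
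\[
\norm{(M_V-M_0)\xi}\le\tfrac14\max\big\{\norm\xi_X,\ \min\{\norm{Wa},\norm{W_0a}\}\big\}.
\]
On $\Gamma_V$ we have $Wa=Su$, and on $\Gamma_0$ we have $W_0a=S_0u$. If $\xi=Q_0z$, then $W_0a=(I-S_0^2)z$. Consequently
\begin{equation}\label{eq:close}
\norm{(M_V-M_0)\xi}\le\tfrac14\norm\xi_X\quad\text{for }\xi\in\Gamma_V\cup\Gamma_0,\qquad
\norm{M_VQ_0-I}\le\tfrac14 .
\end{equation}

We now refine the cell. Put $N_V=(M_VQ_0)^{-1}M_V$, so that $\ker N_V=\Gamma_V$ and $N_VQ_0=I$. By \eqref{eq:close}, the restriction of $N_V$ to $(\Gamma_0,\norm\cdot_X)$ has operator norm at most $\frac43\cdot\frac14=\frac13$. These restrictions belong to a normed space of dimension $np$. By Fact~\ref{fact:vol}, the cell splits into at most $(4/\e)^{np}$ parts within which they differ by at most $\e/2$.

Let $V,V'$ lie in the same part, and let $\xi\in\Gamma_V$ with $\norm\xi_X\le1$. By \eqref{eq:close}, $\norm{M_0\xi}\le1/4$. Hence $\xi_0=\xi-Q_0M_0\xi$ lies in $\Gamma_0$ and has norm at most $5/4$. Since $N_V\xi=0$ and $(N_{V'}-N_V)Q_0=0$,
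\[
\norm{M_{V'}\xi}\le\tfrac54\norm{N_{V'}\xi}=\tfrac54\norm{(N_{V'}-N_V)\xi_0}\le\tfrac54\cdot\tfrac\e2\cdot\tfrac54\le\e .
\]
By \eqref{eq:inverse}, the point $\xi-Q_{V'}M_{V'}\xi$ belongs to $\Gamma_{V'}$ and is within $\e$ of $\xi$.
\end{proof}

Theorem~\ref{thm:cover} is now proved. Theorems~\ref{thm:slow} and~\ref{thm:fast} follow from it by the next two standard lemmas, with $d=np$ and $K=C\Lambda$. The second lemma is proved in Appendix~A. Our classes are separable in the supremum norm, so suprema over them are measurable.

\begin{lemma}\label{lem:slow}
Let $K,d\ge1$. Let $\FF$ be a class of $[0,1]$ valued functions that has, for each $0<\e\le1$, an $\e$ cover by at most $(K/\e)^d$ of its members. With probability at least $1-e^{-\tau}$,
\[
\sup_{f\in\FF}|Ef-E_mf|\le C\sqrt{\frac{d\ln(eK)}m}+\sqrt{\frac\tau{2m}} .
\]
\end{lemma}

\begin{lemma}\label{lem:fast}
Under the same assumptions, with probability at least $1-e^{-\tau}$, for all $f\in\FF$ and $0<\eta\le1$,
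\[
Ef\le(1+\eta)E_mf+\frac{2d\ln(K(1+m/d))+2\tau}{\eta m}+\frac{3d}m .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
The entropy integral bound \citep[Theorem 2.14.1]{VW} shows that the expected supremum is at most $Cm^{-1/2}\int_0^1\sqrt{1+d\ln(K/\e)}\,d\e$. By Jensen's inequality the integral is at most $\sqrt{1+d\ln(eK)}$. Changing one sample changes the supremum by at most $1/m$, and the bounded differences inequality gives the claim.
\end{proof}

\section{On the sharpness of the bounds}\label{sec:sharp}

We first explain what a large effective radius means, using a classical block construction \citep[see][]{FJ}. We then turn to the lower bounds.

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
By \eqref{eq:Lambda}, $\Lambda>5$ implies $L>24$ and $\lambda^2>24n/L$. Let $d=\lfloor L/2\rfloor$. Then $L/3\le d\le n$ and $5^d\le e^{0.81L}\le e^L-e\le p/n$. Divide the coordinates into $r=\lceil n/d\rceil\le6n/L$ blocks of size at most $d$. Let $D$ contain a $1/2$ cover of the unit sphere of each block, consisting of unit vectors. By Fact~\ref{fact:vol} this takes at most $r5^d\le p$ columns, and we repeat columns to obtain exactly $p$.

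Every unit vector of a block has inner product at least $1/2$ with some point of its cover. So the convex hull of that cover contains the ball of radius $1/2$ in the block. A signal $x\in B$ with blocks $x_1,\dots,x_r$ therefore equals $Da$ for some $a$ with
$\norm a_1\le2\sum_j\norm{x_j}\le2\sqrt r<\lambda$.
\end{proof}

Both lower bounds use the existence of good binary codes.

\begin{fact}\label{fact:code}
For every integer $\kappa\ge1$ there is a map $\chi:\{\pm1\}^\kappa\to\{\pm1\}^{12\kappa}$ such that $|\ip{\chi(\sigma)}{\chi(\sigma')}|\le6\kappa$ whenever $\sigma\ne\sigma'$.
\end{fact}

Indeed, for a random map Hoeffding's inequality and a union bound give a failure probability of at most $4^\kappa e^{-3\kappa/2}<1$. In particular, for $p\ge2$ there are unit vectors $u_1,\dots,u_p$ in dimension $12\lceil\log_2p\rceil$ with
\begin{equation}\label{eq:address}
|\ip{u_l}{u_{l'}}|\le1/2\qquad\text{for }l\ne l'.
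\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
The unit vectors within $1/8$ of $u_l$ project onto a set containing the ball of radius $1/10$ in $u_l^\perp$. By comparison of volumes, they include at least $(180\e)^{-(n-1)}$ points that are pairwise more than $18\e$ apart. Consider all dictionaries whose $l$th column is one of these points, for each $l$. They belong to $\V_1\subset\V_\lambda$.

Let $D,D'$ be two of them with $d_l\ne d_l'$. Let $a$ attain $\delta=h_D(d_l')$, and put $\alpha=\max\{a_l,0\}$. We have $\ip{d_l}{d_l'}>0$, and $|\ip{d_j}{d_l'}|\le3/4$ for $j\ne l$. Hence
\[
1-\delta\le\ip{Da}{d_l'}\le\alpha+\tfrac34(1-\alpha),
\]
so $1-\alpha\le4\delta$. It follows that $\norm{Da-d_l}\le2(1-\alpha)\le8\delta$, and thus $18\e<\norm{d_l-d_l'}\le9\delta$. Since $h_{D'}(d_l')=0$, the functions $h_D$ and $h_{D'}$ are more than $2\e$ apart.
\end{proof}

\subsection{Dictionaries that store $\Omega(np)$ bits}

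We prove Theorem~\ref{thm:lower} by storing $\Omega(n)$ bits in each of $\lfloor p/4\rfloor$ columns. The bits are protected by a product code \citep{Eli}. The remaining columns let an $l_1$ bounded representation decode any chosen bit in $t$ stages.

\begin{lemma}\label{lem:shatter}
Let $t\ge2$, $\beta=1/(300t)$ and $\gamma=2\cdot4^{-t-1}/(t+2)$. Assume the conditions of Theorem~\ref{thm:lower} with $c_t$ small enough. Then there are $s\ge\frac14(\beta/2)^{t-1}n\lfloor p/4\rfloor$ unit signals with the following property. For every subset of them, some dictionary with $p$ unit length columns has $h_{R_\lambda,D}=0$ on the subset and $h_{R_\lambda,D}\ge\gamma$ on the other signals.
\end{lemma}

\begin{proof}
\emph{Parameters.}
Put $\ell=\ln p$. The conditions $n^{1/t}\le\ell\le c_tn$ make both $\ell$ and $n/\ell$ as large as we wish, in terms of $t$. Let
\[
\kappa_1=\dots=\kappa_{t-1}=\big\lfloor\beta(n/\ell)^{1/(t-1)}\big\rfloor,\qquad\kappa_t=\lfloor\ell/2\rfloor,\qquad q_0=1,\qquad q_j=12\kappa_jq_{j-1}.
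\]
Then $1\le\kappa_j\le\ell/2$ and $\prod_j\kappa_j\ge\frac14(\beta/2)^{t-1}n$. Moreover $q_{t-1}\le n/(25t\ell)$ and $\sum_jq_j\le2q_t\le n/4$.

We use the following mutually orthogonal parts of $\R^n$:
\begin{itemize}
\item for $0\le j\le t$, a copy of $\R^{q_j}$, called level $j$, with standard basis $(e_{j,z})_{z\le q_j}$;
\item orthonormal vectors $f_{j,i}$, for $1\le j\le t$ and $1\le i\le\kappa_j$;
\item a space containing vectors $u_l$ as in \eqref{eq:address};
\item one further unit vector $e_*$.
\end{itemize}
Their total dimension is at most $n/4+(t+31)\ell\le n$.

\emph{The code.}
A table of depth $0$ is a sign $\pi$, and $\enc_0(\pi)=\pi$. A table of depth $j$ is a list $\pi=(\pi_1,\dots,\pi_{\kappa_j})$ of tables of depth $j-1$. Its encoding $\enc_j(\pi)\in\{\pm1\}^{q_j}$ consists of $q_{j-1}$ blocks. Block $z$ is $\chi_j(\sigma_\pi(z))$, where $\chi_j$ is the map of Fact~\ref{fact:code} for $\kappa_j$ and
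\[
\sigma_\pi(z)=\big(\enc_{j-1}(\pi_i)_z\big)_{i\le\kappa_j}.
\]
Let $\phi(\pi)=\enc_j(\pi)/\sqrt{q_j}$, a unit vector in level $j$. Let $\psi_{j,z,\sigma}$ be the unit vector in level $j$ that equals $\chi_j(\sigma)/\sqrt{12\kappa_j}$ on block $z$ and vanishes elsewhere. Then
\begin{equation}\label{eq:blocks}
\phi(\pi)=\frac1{\sqrt{q_{j-1}}}\sum_z\psi_{j,z,\sigma_\pi(z)},\qquad
\phi(\pi_i)=\frac1{\sqrt{q_{j-1}}}\sum_z\sigma_\pi(z)_i\,e_{j-1,z}.
\end{equation}

\emph{Columns and signals.}
Take arbitrary tables $\pi^l$ of depth $t$, for $l\le\lfloor p/4\rfloor$. Let $\mathcal K$ be the symmetric convex hull of the data vectors $u_l+\phi(\pi^l)$ and the decoding vectors
\[
v_{j,i,z,\sigma}=f_{j,i}+\sqrt{q_{j-1}}\,\big(\sigma_ie_{j-1,z}-\psi_{j,z,\sigma}\big),
\]
where $1\le j\le t$, $i\le\kappa_j$, $z\le q_{j-1}$ and $\sigma\in\{\pm1\}^{\kappa_j}$. The number of decoding vectors is at most $n2^{\ell/2}\le(\ln p)^t\sqrt p\le p/4$. For each $l$ and each choice of indices $i_j\le\kappa_j$, define
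\[
x=u_l+\sum_{j=1}^tf_{j,i_j}+e_{0,1}.
\]
These $s=\lfloor p/4\rfloor\prod_j\kappa_j$ vectors have length $\sqrt{t+2}$ and do not depend on the tables.

Fix one such $x$. Set $\pi^{(t)}=\pi^l$, let $\pi^{(j-1)}$ be item $i_j$ of $\pi^{(j)}$, and write $\phi_j=\phi(\pi^{(j)})$ and $\sigma^j(z)=\sigma_{\pi^{(j)}}(z)$. Different vectors $x$ select different table entries $\pi^{(0)}$, so these $s$ signs can be prescribed freely.

\emph{Positive entries.}
By \eqref{eq:blocks}, the average over $z$ of $v_{j,i_j,z,\sigma^j(z)}$ is $f_{j,i_j}+\phi_{j-1}-\phi_j$. Adding these $t$ averages to the data vector $u_l+\phi_t$ gives $u_l+\sum_jf_{j,i_j}+\phi_0$. If $\pi^{(0)}=1$, this is $x$, so $x\in(t+1)\mathcal K$.

\emph{Negative entries.}
Suppose that $\pi^{(0)}=-1$, that is, $\phi_0=-e_{0,1}$. Let $\omega_j=4^{j-t-1}$ and
\[
y=(1+\omega_t)u_l+\sum_{j=1}^t(1-\omega_j+\omega_{j-1})f_{j,i_j}-\sum_{j=0}^t\omega_j\phi_j .
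\]
Then $\norm y^2\le t+2$ and $\ip yx=t+1+2\omega_0$. We claim that $|\ip yv|\le1$ for all $v\in\mathcal K$. On the $l$th data vector the inner product is 1. On the other data vectors its absolute value is at most $5/8+1/4$. On $v_{j,i,z,\sigma}$ it equals
\[
\mathbf 1_{\{i=i_j\}}(1-\omega_j+\omega_{j-1})-\omega_{j-1}\,\sigma_i\,\sigma^j(z)_{i_j}+\omega_j\ip{\psi_{j,z,\sigma}}{\psi_{j,z,\sigma^j(z)}} .
\]
This is always at least $-5/16$. It is at most $5/16$ if $i\ne i_j$, and it equals 1 if $i=i_j$ and $\sigma=\sigma^j(z)$. In the remaining case Fact~\ref{fact:code} bounds it by $1-\omega_j/2+2\omega_{j-1}=1$. The claim follows, so the distance from $x$ to $(t+1)\mathcal K$ is at least $2\omega_0/\sqrt{t+2}$.

\emph{Normalization.}
Take the signals $x/\sqrt{t+2}$, and let the columns of $V$ be the data and decoding vectors multiplied by $(t+1)/\sqrt{t+2}$. Then $h_V$ is $0$ at the signals with positive entries and at least $\gamma$ at the others. There are at most $p/2$ columns, each of squared length at most $3(t+1)q_{t-1}\le n/\ell\le\lambda^2$.

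Form $D$ by replacing every column $v$ with the two unit vectors $v/\lambda\pm\sqrt{1-\norm v^2/\lambda^2}\,e_*$, and repeating columns to obtain exactly $p$. The set $DR_\lambda$ contains $VR_1$, and its orthogonal projection on $e_*^\perp$ is $VR_1$. Hence $h_{R_\lambda,D}=h_V$ on $e_*^\perp$, which contains the signals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu$ be uniform on the $s\ge2$ signals of Lemma~\ref{lem:shatter}, and let $Y_i$ count the occurrences of the $i$th signal in the sample. Choose the dictionary for the subset $\{i:Y_i\ge m/s\}$. This shows that the expected supremum is at least
\[
\gamma\sum_i\E\Big(\frac1s-\frac{Y_i}m\Big)_+=\frac{\gamma s}{2m}\,\E|Y_1-\E Y_1| .
\]
The binomial variable $Y_1$ has variance $v\ge m/(2s)$ and fourth central moment at most $v+3v^2$. H\"older's inequality gives $\E|Y_1-\E Y_1|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$. The expected supremum is thus at least $\frac\gamma8\min\{1,\sqrt{s/m}\}$, which proves the theorem after decreasing $c_t$.
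\end{proof}

\section{Dictionary learning with penalties}\label{sec:pen}

The partition of Theorem~\ref{thm:gap} does not refer to the way coefficients are selected. To treat penalized coding it is enough to replace Lemma~\ref{lem:stable}.

\begin{proof}[Proof of Proposition~\ref{prop:pen}]
Let $x\in B$, and let $a$ attain $h_V^{(r)}(x)$. Comparison with the zero vector gives $0\le h_V^{(r)}(x)\le1/r$. Therefore $\norm a_1\le1$ and $\norm{Va-x}\le1$, so $\norm{(a,Va)}_X\le2$. With $\theta=\theta(V,V')$, there is $a'$ such that $\norm{a'-a}_1\le2\theta$ and $\norm{V'a'-Va}\le2\theta$.

Passing from $(V,a)$ to $(V',a')$ increases the objective by at most $4\theta$ if $r=1$, and by at most $4\theta+2\theta^2$ if $r=2$. In both cases $h_{V'}^{(r)}(x)\le h_V^{(r)}(x)+6\theta$. Theorem~\ref{thm:gap} with $\e/6$ gives the cover, and Lemmas~\ref{lem:slow} and~\ref{lem:fast} give the generalization bounds.
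\end{proof}

\section{Conclusions}

For $l_1$ coding in finite dimension, the size of the dictionary alone guarantees generalization. The radius or penalty may be chosen for the sake of sparsity or computation, and may be tuned on the training sample. The factor $\log\lambda$ in earlier bounds comes from holding the coefficients fixed while the dictionary is perturbed, and from rounding all dictionaries in the same norm.

Two questions remain. We do not know whether $\Lambda$ can be replaced by a constant in Theorem~\ref{thm:cover}. By Proposition~\ref{prop:universal}, this concerns only radii at which some dictionary represents every signal exactly. Also, our lower bound on the generalization error requires $p$ superpolynomial in $n$. For smaller $p$ we have shown that the covering numbers are sharp, but not that the rate $\sqrt{np/m}$ is. Finally, the correction of coefficients in Lemma~\ref{lem:stable} does not preserve their support, and we make no claim about $k$ sparse representation.

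\begin{thebibliography}{99}

\bibitem[Alon and Klartag(2017)]{AK}
N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017. arXiv:1610.00239.

\bibitem[Bhaskara et~al.(2023)]{BMV}
A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

\bibitem[Elias(1954)]{Eli}
P.~Elias. Error-free coding. \emph{Transactions of the IRE Professional Group on Information Theory}, 4, 1954.

\bibitem[Figiel and Johnson(1980)]{FJ}
T.~Figiel and W.~B. Johnson. Large subspaces of $l_\infty^n$ and estimates of the Gordon--Lewis constant. \emph{Israel Journal of Mathematics}, 37, 1980.

\bibitem[Gordon(1985)]{Gor}
Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics}, 50, 1985.

\bibitem[Gribonval et~al.(2015)]{GJBKS}
R.~Gribonval, R.~Jenatton, F.~Bach, M.~Kleinsteuber, and M.~Seibert. Sample complexity of dictionary learning and other matrix factorizations. \emph{IEEE Transactions on Information Theory}, 61, 2015. arXiv:1312.3790.

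\bibitem[Hazan et~al.(2013)]{HKM}
E.~Hazan, Z.~Karnin, and R.~Meka. Volumetric spanners: an efficient exploration basis for learning. arXiv:1312.6214, 2013.

\bibitem[Kato(1966)]{Kato}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem[Kiefer and Wolfowitz(1960)]{KW}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem[Kupavskii(2020)]{Kup}
A.~Kupavskii. The VC-dimension of $k$-vertex $d$-polytopes. arXiv:2004.04841, 2020.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Liu et~al.(2016)]{LTX}
T.~Liu, D.~Tao, and D.~Xu. Dimensionality-dependent generalization bounds for $k$-dimensional coding schemes. \emph{Neural Computation}, 28, 2016. arXiv:1601.00238.

\bibitem[Maurer(2003)]{Mau}
A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4, 2003.

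\bibitem[Maurer and Pontil(2010)]{MP}
A.~Maurer and M.~Pontil. $K$-dimensional coding schemes in Hilbert spaces. \emph{IEEE Transactions on Information Theory}, 56, 2010. arXiv:1002.0832.

\bibitem[Pajor and Tomczak-Jaegermann(1986)]{PT}
A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proceedings of the American Mathematical Society}, 97, 1986.

\bibitem[Pisier(1981)]{Pis}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[Rothvoss(2013)]{Rot}
T.~Rothvoss. Some 0/1 polytopes need exponential size extended formulations. \emph{Mathematical Programming}, 142, 2013.

\bibitem[Szarek(1982)]{Sza}
S.~J. Szarek. Nets of Grassmann manifold and orthogonal group. In \emph{Proceedings of the Banach Space Workshop}, University of Iowa, pages 169--185, 1982.

\bibitem[Vainsencher et~al.(2011)]{VMB}
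D.~Vainsencher, S.~Mannor, and A.~M. Bruckstein. The sample complexity of dictionary learning. \emph{Journal of Machine Learning Research}, 12:3259--3281, 2011. arXiv:1011.5395.

\bibitem[van der Vaart and Wellner(1996)]{VW}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\appendix
\section*{Appendix A: fast rates}

Because our covers are in the supremum norm, a union bound suffices. We use the lower tail inequality of \citet{Mau}: for a bounded function $f\ge0$ and $s>0$, with probability at least $1-e^{-s}$ we have $Ef\le E_mf+\sqrt{2sEf^2/m}$.

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Let $\e=d/(d+m)$ and $s=d\ln(K/\e)+\tau$. Since $Ef^2\le Ef$, with probability at least $1-e^{-\tau}$ every member $f$ of the $\e$ cover satisfies, for all $0<\eta\le1$,
\[
Ef\le E_mf+\sqrt{\frac{2sEf}m}\le E_mf+\frac\eta{1+\eta}Ef+\frac{(1+\eta)s}{2\eta m}.
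\]
Rearranging gives $Ef\le(1+\eta)E_mf+2s/(\eta m)$. Passing from the cover to an arbitrary member of $\FF$ adds at most $(2+\eta)\e\le3d/m$.
\end{proof}

\end{document}
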